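# Absolute Stability and the Complexity of Global Minimization in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is absolutely stable with respect to $(M_\gamma)$ if, after any continuous linear disturbance, every $\gamma$-minimizer is a global minimizer. We show that this qualitative property alone gives a quantitative theory of global minimization. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous and absolutely stable, with domain in a ball of radius $R$. We count inspections, each of which reveals $f$ on one ball of radius $r$, where $\gamma<r\le R$. In an infinite-dimensional $L_p$ space, $1<p<\infty$, the number of inspections needed to reduce the error from $\Delta$ to $\varepsilon$ has exact order $(R/r)^{\max\{2,p\}}\log(\Delta/\varepsilon)$, for $r\le R/16$ and $\varepsilon\le\Delta/8$. In a general Banach space, this number is finite for all choices of the parameters if and only if the space is superreflexive. In Euclidean $\mathbb R^n$ with $r\ge2\gamma$, an exact global minimizer is found with an expected number $O(n(R/r)^4\log(2nR/r))$ of inspections, whatever the values of $f$.

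## 1. Introduction

A search which looks only a little farther than a distance $\gamma$ from the current point cannot be trapped if the objective function has the property

$$(M_\gamma)\qquad\text{every $\gamma$-minimizer is a global minimizer.}$$

Several kinds of rough convexity guarantee this property by means of a weakened Jensen inequality (see [1, 8, 16]). Phu and An [14, 15] studied whether such properties survive linear disturbances. They called $f$ *absolutely stable* with respect to $(M_\gamma)$ if $f+\xi$ has $(M_\gamma)$ for every continuous linear functional $\xi$. In [16] they asked which functions are absolutely stable. They proved that outer $\gamma$-convex functions are, and that there are no others among real lower semi-continuous functions on a compact interval.

In higher dimensions the class is much larger. It contains strictly concave functions, and its members can be essentially arbitrary on a subspace of codimension two (Sec. 2). We therefore ask whether absolute stability itself, with no Jensen inequality behind it, allows a global minimizer to be found by a bounded number of local searches. Property $(M_\gamma)$ alone does not (see Sec. 5, and [10] for a related discussion).

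The answer is positive, and it depends on the geometry of the space. Let $f$ be lower semi-continuous and absolutely stable, with domain in a ball of radius $R$. An *inspection* reveals $f$ on one ball of radius $r\in\,]\gamma,R]$. If the space has an equivalent norm with modulus of convexity of power type $q$, then

$$O\big((R/r)^q\,\lceil\log_2(\Delta/\varepsilon)\rceil\big)\tag{1.1}$$

inspections reduce the error from $\Delta$ to $\varepsilon$ (Theorem 3.1). In infinite-dimensional Hilbert and $L_p$ spaces, $1<p<\infty$, this order is optimal in both parameters simultaneously, even for randomized algorithms, when $r\le R/16$ and $\varepsilon\le\Delta/8$ (Corollary 4.2). If the space is not superreflexive, there is no bound at all for $r\le R/60$ and $\varepsilon\le\Delta/2$ (Theorem 5.2). In Euclidean $\mathbb R^n$ with $r\ge2\gamma$, a randomized algorithm finds an exact minimizer with an expected number of inspections polynomial in $n$ and $R/r$ alone (Theorem 6.2). Throughout, only inspections are counted, and not the work done inside an inspected ball.

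Our model is the $r$-local oracle of Carmon et al. [4]. They showed that its complexity for convex functions in Euclidean spaces is $(R/r)^{2/3}$, up to logarithmic factors. The word "inspection" is borrowed from [5]. The closest nonconvex results are those of Gruntkowska et al. [6, 7]. In [6], repeated minimization over balls terminates after $O((R/r)^2)$ steps, provided that every step satisfies an angle condition with respect to a fixed global minimizer. We assume nothing about the direction or size of local improvements, and Theorem 4.1 shows that the condition of [6] does not cover our class. We know of no earlier dimension-free bound under absolute stability alone.

Several ideas have precedents. Optimizing by local improvement of modified linear objectives is the principle of the scaling algorithms of Schulz, Weismantel and Ziegler for integer programs [18, 19]. We replace integrality by uniform convexity, and linearize a concave term as in d.c. programming [13]. The lower bound in Sec. 4 follows the scheme of revealing one piece of a maximum per query [4, 12]. Sec. 6 uses a continuous analogue of the isolation lemmas in [3, 11]. For indicator functions and $\gamma=0$, absolute stability is related to Banchoff's two-piece property [2].

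## 2. Absolutely Stable Functions

Let $X$ be a real Banach space and $B[x,r]$ its closed ball with center $x$ and radius $r$. Functions take values in $\mathbb R\cup\{+\infty\}$. A function given on a subset is extended by $+\infty$, and $\operatorname{dom}f:=\{f<+\infty\}$ need not be convex.

For $\gamma\ge0$, a point $x\in\operatorname{dom}f$ is a *$\gamma$-minimizer* if it minimizes $f$ on $B[x,\gamma']$ for some $\gamma'>\gamma$. The $0$-minimizers are the local minimizers, and we write $(M)$ for $(M_0)$. Clearly, $(M)$ implies $(M_\gamma)$ for all $\gamma\ge0$. We call $x$ an *$\varepsilon$-solution* if $f(x)\le\inf f+\varepsilon$.

**Definition 2.1.** *$\mathcal S_\gamma(R,\Delta)$ is the class of lower semi-continuous functions $f$ on $X$ which are absolutely stable with respect to $(M_\gamma)$ and satisfy*

$$0\in\operatorname{dom}f\subseteq B[0,R],\qquad f(0)-\inf f\le\Delta.$$

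An *inspection* at $z\in X$ returns the restriction of $f$ to $B[z,r]$. An algorithm knows $\gamma,r,R,\Delta,\varepsilon$. It chooses each center, anywhere in $X$, from the previous answers, and finally outputs a point.

**Definition 2.2.** *For $0\le\gamma<r\le R$ and $0<\varepsilon<\Delta$, let $N_X=N_X(\gamma,r,R,\Delta,\varepsilon)$ be the least $N$ for which some randomized algorithm with at most $N$ inspections outputs an $\varepsilon$-solution with probability at least $1/2$, for every $f\in\mathcal S_\gamma(R,\Delta)$. Put $N_X=\infty$ if there is no such $N$.*

By averaging, $N_X>N$ whenever there is a distribution on finitely many functions of the class for which every deterministic algorithm with $N$ inspections succeeds with probability less than $1/2$. By scaling, only the ratios $\gamma:r:R$ and $\varepsilon:\Delta$ matter.

We need two constructions of absolutely stable functions. Both use the following fact.

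**Lemma 2.1.** *On the unit sphere of a strictly convex normed space of finite dimension at least two, every local minimizer of a linear functional $\xi$ is global.*

*Proof.* Let $u,v$ be unit vectors with $\xi(v)<\xi(u)$. Suppose $\xi(u)\le0$ and put $u_t=(1-t)u+tv$. For small $t>0$ we have $0<\|u_t\|\le1$, so $\xi(u_t/\|u_t\|)\le\xi(u_t)<\xi(u)$.

Suppose $\xi(u)>0$ and take $w\ne0$ in $\ker\xi$. For every $t>0$, one of $u\pm tw$ has norm greater than $1$, and normalizing it gives a value smaller than $\xi(u)$. In neither case is $u$ a local minimizer. ■

**Proposition 2.2.** *Let $1<q<\infty$, and split $x\in\mathbb R^n$ into blocks $x^0,\dots,x^K$ of at least two coordinates each. Let $H$ be continuous and convex on $\Sigma=\{t\in\mathbb R_+^{K+1}:\sum t_j\le1\}$. Then*

$$f(x)=H\big(\|x^0\|_q^q,\dots,\|x^K\|_q^q\big),\qquad\|x\|_q\le1,$$

*is absolutely stable with respect to $(M)$.*

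*Proof.* Let $x$ be a local minimizer of $f+\xi$. Write $\xi(y)=\sum\xi_j(y^j)$, and let $c_j$ be the dual norm of $\xi_j$. Moving one block on its sphere does not change $f$. By Lemma 2.1, there are unit vectors $u^j$ with $x^j=\|x^j\|_q u^j$ and $\xi_j(u^j)=-c_j$.

The function $G(t)=H(t)-\sum c_jt_j^{1/q}$ is convex on $\Sigma$. With $t(y)=(\|y^j\|_q^q)_j$, we have $(f+\xi)(y)\ge G(t(y))$. Equality holds at the points $y(t)=(t_j^{1/q}u^j)_j$, which depend continuously on $t$ and satisfy $y(t(x))=x$. Hence $t(x)$ is a local, and therefore global, minimizer of $G$. It follows that $x$ minimizes $f+\xi$. ■

For instance, $1-\|x\|_2^2$ on the unit disc is absolutely stable, although it is not outer $\gamma$-convex for any $\gamma<2$. Thus [16, Proposition 4.4] does not extend to dimension two.

**Proposition 2.3.** *Let $C\subseteq X$ be convex, let $S$ be an ellipse centered at $0$ in a two-dimensional subspace, and put $U=\operatorname{conv}S$. Suppose that $f\ge0$, that $f=0$ on $C+S$, and that $\operatorname{dom}f\subseteq C+U$. Suppose also that for each $p\in\operatorname{dom}f\setminus(C+S)$ there are arbitrarily small $v$ with*

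$$f(p+v)+f(p-v)<2f(p).\tag{2.1}$$

*Then $f$ is absolutely stable with respect to $(M)$.*

*Proof.* Inequality (2.1) also holds for $f+\xi$. So a local minimizer of $f+\xi$ has the form $c+s$ with $c\in C$ and $s\in S$. Then $c$ and $s$ are local minimizers of $\xi$ on $C$ and $S$. They are global ones, by convexity and Lemma 2.1. Thus $c+s$ minimizes $\xi$ on $C+U$, and it also minimizes $f$. ■

For example, let $h$ be any positive real lower semi-continuous function on a closed convex set $C$. Then $f(x,u)=(1-\|u\|_2^2)h(x)$, with $u$ in the unit disc, is absolutely stable, and $f(x,0)=h(x)$.

## 3. Minimization in Uniformly Convex Spaces

Let $2\le q<\infty$. We call $X$ *$q$-convex* if it has an equivalent norm whose modulus of convexity is at least $ct^q$ for some $c>0$. Such a space is reflexive.

By [21], a small multiple $\varphi$ of the $q$-th power of this norm has the following properties. There are $\kappa\in\,]0,1]$ and subgradients $\varphi'(x)\in X^*$ such that, for $x,z\in B[0,1]$,

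$$0\le\varphi(x)\le1,\qquad\|\varphi'(x)\|\le1,\qquad
\varphi(z)\ge\varphi(x)+\varphi'(x)(z-x)+\kappa\|z-x\|^q.\tag{3.1}$$

In a Hilbert space, take $\varphi=\frac12\|\cdot\|^2$, $q=2$ and $\kappa=\frac12$.

We also use Stegall's variational principle [20] in the following form. If $g$ is lower semi-continuous, bounded below and not identically $+\infty$ on a closed ball of a reflexive space, then $g+\zeta$ attains its minimum on this ball for some $\zeta\in X^*$ of arbitrarily small norm.

**Theorem 3.1.** *Let $X$ be $q$-convex and $0\le\gamma<r\le R$. Let $f$ be lower semi-continuous and absolutely stable with respect to $(M_\gamma)$, with $\operatorname{dom}f\subseteq B[0,R]$. Given a $\Delta$-solution in $\operatorname{dom}f$ and $0<\varepsilon<\Delta$, a deterministic algorithm finds an $\varepsilon$-solution with at most*

$$\frac{38}{\kappa}\Big(\frac Rr\Big)^q\Big\lceil\log_2\frac\Delta\varepsilon\Big\rceil$$

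*inspections.*

*Proof.* Assume $R=1$. It suffices to turn a $\Delta$-solution $x$ into a $\Delta/2$-solution with $38/(\kappa r^q)$ inspections. Put $\eta=\Delta/8$ and repeat the following two steps.

(a) Inspect at $x$. Choose $\zeta\in X^*$ with $\|\zeta\|\le\eta\kappa r^q/4$ such that, for

$$\xi=-\eta\varphi'(x)+\zeta,$$

the function $f+\xi$ attains its minimum on $B[x,r]$ at some point $y$.

(b) Inspect at $y$. If $y$ minimizes $f+\xi$ on $B[y,r]$, stop and return $y$. Otherwise choose $z\in B[y,r]$ with $(f+\xi)(z)<(f+\xi)(y)$, and replace $x$ by $z$.

If the procedure stops, then $y$ is a $\gamma$-minimizer of $f+\xi$, hence a global one. Since $\|\xi\|\le2\eta$ and the domain has diameter at most $2$,

$$f(y)-\inf f\le2\|\xi\|\le\Delta/2.$$

Now consider a replacement of $x$ by $z$. The value of $f+\xi$ at $z$ is below its minimum on $B[x,r]$. Therefore $\|z-x\|>r$ and $(f+\xi)(z)<(f+\xi)(x)$. (A similar two-step displacement is used in [6].) For $F=f-\eta\varphi$, (3.1) gives

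$$\begin{aligned}
F(z)-F(x)&\le f(z)-f(x)-\eta\varphi'(x)(z-x)-\eta\kappa r^q\\
&<-\zeta(z-x)-\eta\kappa r^q\le-\tfrac12\eta\kappa r^q.
\end{aligned}$$

Initially, $F(x)-\inf F\le\Delta+\eta=9\eta$. Hence there are at most $18/(\kappa r^q)$ replacements, and at most $36/(\kappa r^q)+2\le38/(\kappa r^q)$ inspections. ■

Note that the proof uses $(M_\gamma)$ only for disturbances with $\|\xi\|\le\Delta/(4R)$. In finite dimensions one can take $\zeta=0$, and each step is then a minimization of some $f+\xi$ over a ball.

## 4. Sharpness

We say that $X$ *contains the spaces $\ell_q^n$* if for every $n$ there is a linear map $T:\mathbb R^n\to X$ with

$$\tfrac12\|x\|_q\le\|Tx\|\le\|x\|_q.\tag{4.1}$$

**Theorem 4.1.** *Let $2\le q<\infty$, and let $X$ contain the spaces $\ell_q^n$. If $0\le\gamma<r\le R/16$ and $0<\varepsilon<\Delta$, then*

$$N_X\ge\frac12\Big(\frac R{8r}\Big)^q\ln\frac\Delta\varepsilon-2.$$

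*The bound already holds for functions which are Lipschitz on a known compact convex domain and absolutely stable with respect to $(M)$.*

*Proof.* Assume $R=\Delta=1$, and fix a number $N$ of inspections. Put

$$K=N+1,\qquad s=4r,\qquad a=1-(2s)^q,\qquad M=\lceil4K/s^q\rceil,\qquad n=2M^K.$$

Let $I_0=\{1,\dots,n\}$. For $k=1,\dots,K$, let $I_k$ be a uniformly random subset of $I_{k-1}$ with $|I_{k-1}|/M$ elements. On the unit ball $Q$ of $\ell_q^n$ define

$$m_k(x)=\sum_{i\in I_k}|x_i|^q,\qquad f_j(x)=\max_{0\le k\le j}a^k\big(1-m_k(x)\big),\qquad f=f_K.$$

Then $f(0)=1$ and $\min f=0$, the minimum being attained at unit vectors supported in $I_K$. Proposition 2.2 applies, with the blocks $I_k\setminus I_{k+1}$ for $k<K$ and the block $I_K$. So $f$ is absolutely stable with respect to $(M)$. Transferring $f$ to $T(Q)$ by (4.1), we obtain a member of $\mathcal S_\gamma(1,1)$.

Let $y,z\in Q$ satisfy $m_j(z)\le s^q$ and $\|y-z\|_q\le s$. Then $m_j(y)\le(2s)^q=1-a$. So the $j$-th term in $f(y)$ is at least $a^{j+1}$, while every later term is at most $a^{j+1}$. Consequently,

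$$f(y)=f_j(y)\ge a^{j+1}.\tag{4.2}$$

Fix a deterministic algorithm, and consider the auxiliary run in which its $j$-th inspection is answered with $f_j$ in place of $f$. Choose $z_j\in Q$, depending only on the $j$-th inspected ball, such that $Tz_j$ lies in this ball. Put $z_j=0$ if there is no such point. By (4.1), every $y\in Q$ with $Ty$ in the ball satisfies $\|y-z_j\|_q\le s$. Let $Tz_K$ be the output if it lies in $T(Q)$, and put $z_K=0$ otherwise.

Each $z_j$ depends only on $I_0,\dots,I_{j-1}$. Hence $\mathbb E\,m_j(z_j)\le1/M$. By Markov's inequality, the event

$$m_j(z_j)\le s^q\quad\text{for all }j=1,\dots,K$$

has probability at least $1-K/(Ms^q)\ge3/4$. On this event, (4.2) shows by induction that the auxiliary run is the true run. It also shows that the output has value at least $a^{N+2}$.

Thus $N_X\le N$ forces $a^{N+2}\le\varepsilon$. Since $(8r)^q\le1/4$, we have $-\ln a\le2(8r)^q$, and the assertion follows. ■

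**Corollary 4.2.** *Let $X$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, and put $q=\max\{2,p\}$. There are constants $c_p,C_p>0$ such that, for $0\le\gamma<r\le R/16$ and $0<\varepsilon\le\Delta/8$,*

$$c_p\Big(\frac Rr\Big)^q\ln\frac\Delta\varepsilon\ \le\ N_X\ \le\ C_p\Big(\frac Rr\Big)^q\ln\frac\Delta\varepsilon.$$

*Proof.* By the Clarkson and Hanner inequalities, $X$ is $q$-convex. It contains the spaces $\ell_p^n$ isometrically, and the spaces $\ell_2^n$ by Dvoretzky's theorem. Apply Theorems 3.1 and 4.1. In the given range the first term of the lower bound is at least $4$, so subtracting $2$ at most halves it. ■

## 5. Superreflexivity

The negative results of this section rest on a counting argument.

**Lemma 5.1.** *Let $f_1,\dots,f_L$ have pairwise disjoint sets of $\varepsilon$-solutions. Suppose that they have at most $b$ different restrictions to each ball of radius $r$. If $d$ is uniform in $\{1,\dots,L\}$, then a deterministic algorithm with $N$ inspections finds an $\varepsilon$-solution of $f_d$ with probability at most $b^N/L$.*

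*Proof.* The algorithm has at most $b^N$ different outputs on this family, and each is correct for at most one $d$. ■

This shows that stability cannot be dropped from Theorem 3.1. In $\ell_2$, let $e_i$ be the unit vectors, and let $h$ decrease strictly and continuously from $1$ to $1/2$ along the polygonal path $0,e_1,\dots,e_L$. Define $f_d$ on the path $0,e_1,\dots,e_d,e_{L+d}$. It equals $h$ up to $e_d$, and then decreases linearly to $0$. Every $f_d$ has $(M)$. A ball of radius $1/4$ meets at most two segments of the first path and at most one segment $[e_d,e_{L+d}]$. So Lemma 5.1 applies with $b=4$, $\varepsilon=1/4$ and arbitrary $L$.

We use two classical theorems. By Pisier [17], every superreflexive space is $q$-convex for some $q$. By James [9], if $X$ is not superreflexive, then for every $n$ there are $x_1,\dots,x_n\in X$ and $\xi_1,\dots,\xi_n\in X^*$, all of norm at most $1$, with

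$$\xi_j(x_i)=\tfrac12\ \text{ for }j\le i,\qquad\xi_j(x_i)=0\ \text{ for }j>i.\tag{5.1}$$

**Theorem 5.2.** *If $X$ is superreflexive, then $N_X$ satisfies (1.1) for some $q<\infty$. If $X$ is not superreflexive, then $N_X=\infty$ whenever $0\le\gamma<r\le R/60$ and $0<\varepsilon\le\Delta/2$.*

*Proof.* The first assertion follows from Theorem 3.1. For the second, it suffices to treat $R=3$, $r=1/20$, $\Delta=1$ and $\varepsilon=1/2$. We construct functions whose minimizers are attached to a dyadic tree at an unknown depth.

*The tree.* Fix $L$, put $n=2^L$, and take vectors and functionals as in (5.1). Let

$$C=\operatorname{conv}\{x_1,\dots,x_n\},\qquad Y=\bigcap_j\ker\xi_j.$$

For a probability vector $\mu$ on $\{1,\dots,n\}$, write $x(\mu)=\sum\mu_ix_i$. If $J=\{j,\dots,k\}$ and $\xi_{n+1}:=0$, then $\mu(J)=2(\xi_j-\xi_{k+1})(x(\mu))$. Hence

$$\|x(\mu)-x(\nu)+u\|\ge\tfrac14|\mu(J)-\nu(J)|\qquad\text{for all }u\in Y.\tag{5.2}$$

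Halving $\{1,\dots,n\}$ repeatedly gives the dyadic intervals; those of depth $k$ have $2^{L-k}$ elements. Let $p_I$ be the average of $x_i$ over $i\in I$. If $I$ has halves $I'$ and $I''$, put $\sigma_I=[p_{I'},p_{I''}]$. The midpoint of this segment is $p_I$. For $1\le d\le L$, define

$$T_d=\bigcup_{\operatorname{depth}I<d}\sigma_I,\qquad\Lambda_d=\{p_I:\operatorname{depth}I=d\}.$$

*The ellipses.* We choose two-dimensional subspaces $\Pi_1,\dots,\Pi_L$ of $Y$ inductively. Let $E_d$ be the span of $C,\Pi_1,\dots,\Pi_{d-1}$. Take finitely many functionals of norm one whose maximum at each $e\in E_d$ is at least $\|e\|/2$. Since $X$ is infinite-dimensional, we can choose $\Pi_d\subseteq Y$ in their common kernel. For $e\in E_d$ and $u\in\Pi_d$ we get $\|e\|\le2\|e+u\|$, and so $\|u\|\le3\|e+u\|$.

By John's theorem, $\Pi_d$ contains an ellipse $S_d$ centered at $0$ whose points have norms in $[1/2,1]$. Put $U_d=\operatorname{conv}S_d$. Then

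$$\operatorname{dist}(C+S_d,\,C+S_{d'})\ge\tfrac16\qquad\text{for }d\ne d'.\tag{5.3}$$

*The functions.* Let $E$ be the finite-dimensional span of $C$ and all $\Pi_d$. Fix a continuous strictly concave function $h$ on $E$ with $1/2<h\le1$ on $E\cap B[0,2]$. Define

$$f_d(x)=\begin{cases}0&\text{if }x\in C+S_d,\\ h(x)&\text{if }x\in\big(T_d\cup(\Lambda_d+U_d)\big)\setminus(C+S_d),\\ +\infty&\text{otherwise.}\end{cases}$$

Its lower level sets are compact, and $\operatorname{dom}f_d\subseteq C+U_d\subseteq B[0,2]$.

An endpoint of a segment of $T_d$ is either the midpoint of another such segment or the center of a disc $p_I+U_d$ with $p_I\in\Lambda_d$. The boundaries of these discs lie in $C+S_d$. Hence every $p\in\operatorname{dom}f_d\setminus(C+S_d)$ is the midpoint of arbitrarily short nondegenerate segments in $\operatorname{dom}f_d$. Since $f_d\le h$ on the domain, with equality at $p$, (2.1) holds. By Proposition 2.3, $f_d$ is absolutely stable with respect to $(M)$.

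After moving the origin to $p_{\{1,\dots,n\}}$, every $f_d$ belongs to $\mathcal S_\gamma(3,1)$. The sets of $1/2$-solutions are the sets $C+S_d$, which are disjoint by (5.3).

*The answers.* Let $B$ be a ball of radius $1/20$, so that its diameter is less than $1/8$.

- By (5.3), $B$ meets $C+S_d$ for at most one $d$.
- If $J$ is deeper than $I$, the uniform distribution on $I$ gives $J$ mass at most $1/2$. By (5.2), $B$ meets $\Lambda_d+U_d$ for at most one $d$.
- A point of $\sigma_I$ is $x(\mu)$ with $\mu$ supported in $I$ and $\mu_i\le2/|I|$. If $J$ is at least two levels deeper than $I$, then $\mu(J)\le1/2$. By (5.2), $B$ meets segments of at most two depths. So $T_d\cap B$ takes at most three values as $d$ varies.

Apart from at most two values of $d$, the restriction of $f_d$ to $B$ is therefore determined by $T_d\cap B$. Lemma 5.1 applies with $b=5$. Since $L$ is arbitrary, $N_X=\infty$. ■

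## 6. Exact Minimizers

In this section $X=\mathbb R^n$ with the Euclidean norm, and $g$ is a standard Gaussian vector. For $r\le R/16$, the proof of Theorem 4.1 shows that the cost of finding an exact minimizer cannot be bounded independently of $n$. We show that polynomial dependence on $n$ is enough.

The first step is that a Gaussian disturbance confines the nearly optimal points to a small set.

**Lemma 6.1.** *Let $h$ be lower semi-continuous with $\emptyset\ne\operatorname{dom}h\subseteq B[0,1]$. For $\theta>0$ put*

$$\psi(g)=\max_x\{\langle g,x\rangle-h(x)\},\qquad A(g)=\{x:\langle g,x\rangle-h(x)\ge\psi(g)-\theta\}.$$

*Then $\mathbb E\operatorname{diam}A(g)\le4(\theta\sqrt n)^{1/2}$.*

*Proof.* Let $g'$ be an independent copy of $g$, and let $t>0$. For $x,y\in A(g)$,

$$\psi(g+tg')\ge\psi(g)-\theta+t\max\{\langle g',x\rangle,\langle g',y\rangle\}.$$

The mean of this maximum over $g'$ is $\|x-y\|/\sqrt{2\pi}$. Taking the supremum over $x,y$ and then the mean over $g$, we obtain

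$$\mathbb E\psi(g+tg')\ge\mathbb E\psi(g)-\theta+\frac t{\sqrt{2\pi}}\,\mathbb E\operatorname{diam}A(g).$$

On the other hand, $\psi$ is $1$-Lipschitz and $g+tg'$ has the law of $\sqrt{1+t^2}\,g$. Hence $\mathbb E\psi(g+tg')\le\mathbb E\psi(g)+t^2\sqrt n/2$. The choice $t^2=2\theta/\sqrt n$ gives $\mathbb E\operatorname{diam}A(g)\le2(\pi\theta\sqrt n)^{1/2}$. ■

**Theorem 6.2.** *Let $X$ be Euclidean $\mathbb R^n$, $0<r\le R$ and $0\le2\gamma\le r$. There is a randomized algorithm which, for every $f\in\mathcal S_\gamma(R,\Delta)$, stops almost surely and outputs a global minimizer of $f$. Its expected number of inspections is at most*

$$C\,n\Big(\frac Rr\Big)^4\ln\frac{2nR}r,$$

*where $C$ is an absolute constant. In particular, the bound does not depend on $\Delta$.*

*Proof.* Assume $R=1$, and put $f^*=\min f$ and $\theta=2^{-14}r^2/\sqrt n$.

*The algorithm.* We maintain a point $y$ and a number $\tau>0$ with

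$$f(y)-f^*\le4\sqrt n\,\tau.\tag{6.1}$$

Initially $y=0$ and $\tau=\Delta/(4\sqrt n)$. In each round we draw a fresh $g$. If $\|g\|>2\sqrt n$, the round ends with no change. Otherwise we perform two steps.

(a) By (6.1), $y$ is an $8\sqrt n\,\tau$-solution of the absolutely stable function $f-\tau\langle g,\cdot\rangle$. Use Theorem 3.1 to find a $\theta\tau$-solution $x$ of this function.

(b) Inspect at $x$. Let $P$ be the set of pairs $(u,\xi)$ such that

$$\|u-x\|\le r/4,\qquad\|\xi\|\le2\sqrt n\,\tau,\qquad u\text{ minimizes }f+\xi\text{ on }B[x,r].$$

This set is determined by the inspection, and it is compact by lower semi-continuity. If $P$ is empty, change nothing. Otherwise choose a pair in $P$ with least $\|\xi\|$. If $\xi=0$, stop and output $u$. If $\xi\ne0$, replace $y$ by $u$ and $\tau$ by $\|\xi\|/(2\sqrt n)$.

Taking minimizers at all steps and breaking ties lexicographically makes the choices measurable.

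If $(u,\xi)\in P$, then $u$ minimizes $f+\xi$ on $B[u,3r/4]$, and $3r/4>\gamma$. So $u$ is a global minimizer of $f+\xi$, and $f(u)-f^*\le2\|\xi\|$. Thus (6.1) is preserved and the output is correct. Moreover, $\tau$ never increases. Each round uses at most

$$76\,r^{-2}\big\lceil\log_2(2^{17}n/r^2)\big\rceil+1\tag{6.2}$$

inspections.

*A measure of progress.* For $\tau>0$ define

$$\psi_\tau(g)=\max_x\Big\{\langle g,x\rangle-\frac{f(x)-f^*}\tau\Big\},\qquad\psi_0(g)=\max_{f(x)=f^*}\langle g,x\rangle.$$

Then $|\psi_\tau(g)|\le\|g\|$, and $\psi_\tau(g)$ is nondecreasing in $\tau$. It is continuous for $\tau>0$, being convex in $1/\tau$. It is also continuous at $0$. Indeed, its maximizers satisfy $f(x)-f^*\le2\tau\|g\|$, so their cluster points as $\tau\to0$ minimize $f$.

Therefore $W(\tau):=\mathbb E\psi_\tau(g)$ is continuous and nondecreasing on $[0,\infty[$, and $0\le W\le\sqrt n$.

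*One round.* Condition on the past, so that $\tau$ is fixed. If $W(\tau)-W(0)\le\theta/8$, put $\sigma=0$. Otherwise choose $\sigma\in\,]0,\tau[$ with $W(\sigma)=W(\tau)-\theta/8$. Let $A(g)$ be the set in Lemma 6.1 for $h=(f-f^*)/\tau$. Call the round *good* if

$$\|g\|\le2\sqrt n,\qquad\operatorname{diam}A(g)\le r/4,\qquad\psi_\tau(g)-\psi_\sigma(g)\le\theta.$$

By Markov's inequality and Lemma 6.1, these conditions fail with probabilities at most $1/4$, $1/8$ and $1/8$. So the round is good with probability at least $1/2$.

In a good round, let $u$ attain the maximum in $\psi_\sigma(g)$. Then $u$ is a global minimizer of $f-\sigma\langle g,\cdot\rangle$, also when $\sigma=0$, and

$$\langle g,u\rangle-\frac{f(u)-f^*}\tau\ge\psi_\sigma(g)\ge\psi_\tau(g)-\theta.$$

Thus $u\in A(g)$. The point $x$ from (a) also lies in $A(g)$, so $\|u-x\|\le r/4$. Hence $(u,-\sigma\langle g,\cdot\rangle)\in P$. If $\sigma=0$, the algorithm stops. Otherwise it either stops or replaces $\tau$ by a number at most $\sigma\|g\|/(2\sqrt n)\le\sigma$.

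So every good round ends the algorithm or lowers $W(\tau)$ by at least $\theta/8$, and no round raises it. There are at most $8\sqrt n/\theta+1=2^{17}n/r^2+1$ good rounds. The expected number of rounds is at most twice this number. Multiplying by (6.2) completes the proof. ■

## 7. Concluding Remarks

By [16, Proposition 4.2], Theorems 3.1 and 6.2 apply to real lower semi-continuous outer $\gamma$-convex functions which are bounded below on a closed bounded convex set. Our lower bounds concern the whole class $\mathcal S_\gamma(R,\Delta)$, and we do not claim them for this subclass.

In Theorem 3.1, lower semi-continuity can be traded for the property $(I_\gamma)$ of [16]. Let $f$ be bounded below on a closed bounded convex set and absolutely stable with respect to $(I_\gamma)$. By [16, Proposition 4.1], its lower semi-continuous hull is absolutely stable with respect to $(M_\gamma)$. An inspection of $f$ determines the hull on every smaller concentric ball. So Theorem 3.1 applies to the hull with any radius in $]\gamma,r[$, and one more inspection yields a $2\varepsilon$-solution of $f$.

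Three questions remain open. The functions in Theorem 5.2 have nonconvex domains, unlike those in Theorem 4.1, and we do not know whether superreflexivity is still necessary when domains must be convex. We also do not know whether the best exponent in (1.1) is, for every superreflexive space, the infimum of those $q$ for which the space is $q$-convex. Finally, we do not know the optimal polynomial in Theorem 6.2, or whether a deterministic algorithm can achieve a polynomial bound.
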